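# CERTIFYING CREATOR EXPOSURE BY CONDITIONING ON FAILURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized recommendation policy can meet its exposure targets in expectation and still miss them in a finite serving window. The main theorem of *Controlling Creator Exposure under Recommendation Feedback* gives safety margins that make such failures unlikely for share caps, a concentration ceiling, and per-user entropy floors. Its proof combines Bernstein's inequality, the bounded-difference inequality, a Chernoff bound, and the method of types. We give a self-contained proof built on one observation: given an event of probability at least $e^{-\ell}$, the successive conditional laws of an i.i.d. sample have total expected relative entropy at most $\ell$ from the original law. Every margin follows, with its exact constants, as a bound on a conditional mean. No concentration theorem is imported and no moment generating function appears. The same argument lowers the failure probability from $\delta$ to $2\delta/3$ and extends the margins from single items to position-weighted slates.

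## 1 INTRODUCTION

A platform that samples its recommendations controls expected exposure, but creators and users experience realized exposure. To protect a target, the platform must leave a margin between the target and its plan. Anonymous (2026, Theorem 1), which we call the *source theorem*, gives explicit margins for individual creator shares, the Herfindahl–Hirschman index (HHI), and the entropy of each request type. The guarantee holds simultaneously over adaptively planned windows.

The original proof splits each nonlinear statistic into pieces and chooses a tail inequality for each piece. We instead **condition on the failure itself**. If a margin were exceeded with substantial probability, conditioning on that event would change the sample only slightly. The conditional mean of the deviation would then lie within the margin. This is impossible, because the deviation exceeds the margin everywhere on the event.

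This note makes three contributions:

- We derive all the margins from the chain rule for relative entropy and one quadratic lower bound on relative entropy. The other tools are elementary: Taylor's formula and the Jensen, Cauchy–Schwarz, and triangle inequalities (Section 3).
- We prove the source theorem at full strength. Each statistic is treated whole, so there are no separate tail events for linear terms and remainders (Section 4).
- We handle random request counts by averaging. The same step covers slates, for which Anonymous (2026, Appendix C.2) needs a separate certificate with different margins.

**Related work.** The only earlier proof of the source theorem that we know is in Anonymous (2026, Appendix C.1). We keep its algebraic expansions of HHI and entropy, its union bound over windows, and its pooling argument.

Conditioning a product measure on an event and applying the chain rule is due to Csiszár (1984) and Marton (1986; 1996). Boucheron et al. (2013, Chapter 8) present this as the transportation method, and Balsubramani (2020) uses the conditioned sample to study Sanov-type bounds. The quadratic bound in Lemma 2 comes from a classical proof of Pinsker's inequality, usually credited to Kemperman (1969). Certifying a chance constraint through a conditional mean is the conditional value-at-risk approach (Nemirovski & Shapiro, 2006). Passing bounds to averages by Jensen's inequality goes back at least to Hoeffding (1963).

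For entropy we use Laplace's add-one rule, familiar from universal coding (Cover & Thomas, 2006). Along the way we reprove the bias bound of Paninski (2003) and a one-observation sensitivity bound of the kind used by Antos & Kontoyiannis (2001). None of these ingredients is new. Our contribution is to combine them into a single argument for the whole certificate.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Requests and Exposure

There are $U$ request types with probabilities $q_u>0$. Type $u$ has a candidate set $\mathcal C_u$ of size $K_u\ge2$, and the union of these sets contains $C$ creators. A type-$u$ request produces an *exposure vector* $z$, which is a probability vector supported on $\mathcal C_u$. For a single item, $z$ is a basis vector. For a slate, it lists the normalized position weights.

Serving runs for $J$ windows of $N$ requests. Before each window, the platform chooses a policy using the history in any way. Given that history, the window's $N$ pairs of type and exposure vector are i.i.d., and the types have law $q$. The planned exposures are

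$$R=\mathbb E[z],\qquad S_u=\mathbb E[z\mid \text{type }u].$$

The realized exposure $\widehat R$ averages $z$ over the window, and $\widehat S_u$ averages it over the $N_u$ requests of type $u$. *Pooled* exposures are the corresponding averages over all $J$ windows.

### 2.2 Exposure Targets

Write $\mathrm{HHI}(p)=\|p\|_2^2$, $H(p)=-\sum_i p_i\log p_i$, and $D(v\|p)=\sum_i v_i\log(v_i/p_i)$, with natural logarithms and $0\log0=0$. The targets are

$$\max_c\widehat R_c\le\kappa,\qquad \mathrm{HHI}(\widehat R)\le\eta,\qquad H(\widehat S_u)\ge h_0\quad\text{for all }u. \tag{1}$$

For a real vector $f$, let $\operatorname{osc}f=\max_i f_i-\min_i f_i$, and let $\operatorname{Var}_p f$ be the variance of $f_I$ for $I\sim p$. We abbreviate

$$\beta_p(f,\varepsilon)=\sqrt{2\varepsilon\operatorname{Var}_p f}+\tfrac23\,\varepsilon\operatorname{osc}f .$$

Finally, $\mathbb E_B$ denotes expectation given an event $B$.

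## 3 CONDITIONING ON FAILURE

### 3.1 Why Bound Conditional Means?

Tail bounds need not survive averaging. A Bernoulli variable with mean $0.01$ is rarely positive, but its mean is always positive. Bounds on conditional means do survive averaging, and they imply tail bounds.

**Lemma 1 (From conditional means to tails).** *Let $\widehat p$ be a random probability vector, and let $\widetilde p=\mathbb E[\widehat p\mid\mathcal W]$ for a σ-field $\mathcal W$. Let $\Phi$ be continuous and convex on the simplex. If $\mathbb E_B\Phi(\widehat p)\le m$ whenever $\Pr(B)\ge e^{-\ell}$, then $\Pr(\Phi(\widetilde p)>m)<e^{-\ell}$.*

*Proof.* The event $B=\{\Phi(\widetilde p)>m\}$ belongs to $\mathcal W$. If $\Pr(B)\ge e^{-\ell}$, Jensen's inequality gives the contradiction $m<\mathbb E_B\Phi(\widetilde p)\le\mathbb E_B\Phi(\widehat p)\le m$. □

### 3.2 Conditional Means of the Exposure Statistics

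The next lemma is deterministic. Its three parts are the relative-entropy counterparts of the Chernoff, Hoeffding, and Bernstein bounds, and all come from one inequality (Appendix A.1).

**Lemma 2 (Nearby distributions).** *If probability vectors $v,p$ satisfy $D(v\|p)\le\varepsilon<\infty$, then:*

1. *$p_i-v_i\le\sqrt{2p_i\varepsilon}$ for every $i$;*
2. *$2\|v-p\|_2^2\le\|v-p\|_1^2\le2\varepsilon$;*
3. *$\langle v-p,f\rangle\le\beta_p(f,\varepsilon)$ for every real vector $f$.*

**Proposition 1 (A conditioned sample).** *Let $X_1,\dots,X_n$ be i.i.d. with law $p$ on $K$ letters, and let $\widehat p$ be their empirical distribution. Let $B$ be any event on the same probability space with $\Pr(B)\ge e^{-n\varepsilon}$. Then, for every $i$ and $f$,*

$$\mathbb E_B[p_i-\widehat p_i]\le\sqrt{2p_i\varepsilon},\qquad \mathbb E_B\langle\widehat p-p,f\rangle\le\beta_p(f,\varepsilon), \tag{2}$$

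$$\mathbb E_B[\mathrm{HHI}(\widehat p)-\mathrm{HHI}(p)]\le2\beta_p(p,\varepsilon)+\big(n^{-1/2}+\sqrt\varepsilon\big)^2, \tag{3}$$

$$\mathbb E_B[H(p)-H(\widehat p)]\le\beta_p(\log p,\varepsilon)+\varepsilon+\frac{(K-1)\log(n+1)}n, \tag{4}$$

$$\mathbb E_B[H(p)-H(\widehat p)]\le\log\Big(1+\frac{K-1}n\Big)+(\log n+1)\sqrt{\varepsilon/2}. \tag{5}$$

*Only (4) requires $p$ to be strictly positive.*

**Proof idea.** Let $r_t$ be the law of $X_t$ given $B$ and the earlier draws. By the chain rule, $D(r_t\|p)$ is at most $\varepsilon$ on average. The empirical distribution is the average of the $r_t$ plus centered noise of mean square at most $1/n$, which gives (2) and (3). Both entropy bounds use the fact that the add-one rule predicts a draw no better than its true conditional law does. Appendix A.2 contains the complete proof.

## 4 ADAPTIVE SERVING

### 4.1 The Exposure Guarantee

**Theorem 1 (Simultaneous exposure control).** *In the model of Section 2, fix $\delta\in(0,1)$ and put*

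$$\ell_C=\log\frac{6JC}\delta,\quad \ell_H=\log\frac{6J}\delta,\quad \ell_U=\log\frac{6JU}\delta,\quad n_u=\Big\lfloor Nq_u-\sqrt{2Nq_u\ell_U}\Big\rfloor .$$

*Suppose every $n_u\ge1$. For a plan, write $V_R=\sum_cR_c^3-\mathrm{HHI}(R)^2$ and $A_R=\operatorname{osc}R$. Viewing $S_u$ as a vector on $\mathcal C_u$, write $V_u=\operatorname{Var}_{S_u}\log S_u$ and $A_u=\operatorname{osc}\log S_u$. Define*

$$\begin{aligned}
m_c&=\sqrt{2R_c(1-R_c)\ell_C/N}+2\ell_C/(3N),\\
m_H&=2\sqrt{2V_R\ell_H/N}+4A_R\ell_H/(3N)+(1+\sqrt{\ell_H})^2/N,\\
m_u&=\min\{\log K_u,\ b_u,\ t_u\},\\
b_u&=\log\big(1+(K_u-1)/n_u\big)+(\log n_u+1)\sqrt{\ell_U/(2n_u)},\\
t_u&=\sqrt{2V_u\ell_U/n_u}+\frac{2A_u\ell_U}{3n_u}+\frac{(K_u-1)\log(n_u+1)+\ell_U}{n_u},
\end{aligned}$$

*where $t_u=+\infty$ unless $S_u$ is strictly positive. Suppose that every window's plan obeys*

$$R_c\le\kappa-m_c,\qquad \mathrm{HHI}(R)\le\eta-m_H,\qquad H(S_u)\ge h_0+m_u\qquad\text{for all }c,u.$$

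*Then, with probability at least $1-2\delta/3$, the targets (1) hold in all $J$ windows and for the pooled exposures.*

The source theorem has the same margins. It assumes single-item serving and $n_u\ge3$, and it concludes with probability $1-\delta$. It is therefore a special case.

**Proof idea.** Draw one creator from each exposure vector, and keep a random $n_u$ of the type-$u$ draws. Each realized exposure is then the conditional expectation of an empirical distribution with a fixed sample size. At $\varepsilon=\ell/n$, the bounds in Proposition 1 are exactly the margins, and Lemma 1 turns them into tail bounds (Appendix A.3).

### 4.2 What Becomes Simpler

Table 1: Ingredients of the two proofs.

| Component | Anonymous (2026) | This note |
|---|---|---|
| Three linear terms | Bernstein's inequality | Lemma 2 |
| Type counts | Chernoff bound | Lemma 2 |
| HHI remainder | Bounded-difference inequality | Triangle inequality and Lemma 2 |
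| Remainder in $t_u$ | Method of types | Add-one rule |
| Bias in $b_u$ | Chi-square comparison | Add-one rule |
| Fluctuation in $b_u$ | Bounded-difference inequality | Telescoping sum and Lemma 2 |
| Random sample size | Monotonicity of each bound | Lemma 1 |
| Imported tail inequalities | Three | None |
| Families of failure events | Six | Four |

The original proof is compact because it quotes three concentration theorems, and we do not claim fewer printed lines. The saving is in the total argument: Appendix A replaces both that proof and the proofs of the theorems it quotes. It uses no exponential moments, optimizes no auxiliary parameter, and counts no types. The two entropy bounds still need separate short calculations, and the telescoping sum is Marton's argument specialized to empirical entropy.

## 5 CONCLUSION

The safety margins of Anonymous (2026) bound the mean deviation of each exposure statistic on every event that is not too rare. This property follows from the chain rule and implies the finite-window guarantee. Because it survives averaging, it also covers random request counts and slates.

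## A EXPOSURE GUARANTEES: PROOFS

### A.1 Proof of Lemma 2

*Proof.* The support of $p$ contains that of $v$, so we restrict all sums to it. For $x\ge0$ and $y>0$,

$$x\log\frac xy-x+y=(x-y)^2\int_0^1\frac{1-s}{y+s(x-y)}\,ds\ \ge\ \frac{(x-y)^2}{2\,(y+(x-y)/3)} .$$

The equality is Taylor's formula. The inequality is Jensen's, for the density $2(1-s)$ with mean $1/3$. Summing over coordinates gives

$$\sum_i\frac{(v_i-p_i)^2}{w_i}\le2\varepsilon,\qquad w=p+\frac{v-p}3 . \tag{6}$$

If $v_i<p_i$, then $w_i\le p_i$, and the $i$th term gives part 1.

Since $\sum_iw_i=1$, Cauchy–Schwarz and (6) give $\|v-p\|_1^2\le2\varepsilon$. Since $v-p$ sums to zero, each coordinate has absolute value at most $\|v-p\|_1/2$. This gives part 2.

For part 3, center $f$ under $p$, so that $|f_i|\le\operatorname{osc}f$. Put $a=\sum_i|v_i-p_i||f_i|\ge\langle v-p,f\rangle$. By Cauchy–Schwarz and (6),

$$a^2\le2\varepsilon\sum_iw_if_i^2\le2\varepsilon\operatorname{Var}_pf+\tfrac23\,\varepsilon\,a\operatorname{osc}f .$$

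This quadratic inequality implies $a\le\beta_p(f,\varepsilon)$. □

### A.2 Proof of Proposition 1

*Proof.* Work under $\Pr(\cdot\mid B)$ throughout, and write $\mathbb E$ for $\mathbb E_B$. Let $Q$ be the law of $X=(X_1,\dots,X_n)$, and let $r_t$ be the conditional law of $X_t$ given $X_1,\dots,X_{t-1}$. Since $Q\le e^{n\varepsilon}p^{\otimes n}$ pointwise,

$$\frac1n\sum_{t=1}^n\mathbb E\,D(r_t\|p)=\frac1n\,\mathbb E\log\frac{Q(X)}{p^{\otimes n}(X)}\le\varepsilon. \tag{7}$$

Put $\bar r=\frac1n\sum_tr_t$. By convexity, $D(\mathbb E\bar r\|p)\le\mathbb E\,D(\bar r\|p)\le\varepsilon$. With $e_i$ the $i$th basis vector, the vectors $e_{X_t}-r_t$ are martingale differences with conditional mean square $1-\|r_t\|_2^2\le1$. They are centered and orthogonal, so

$$\mathbb E\widehat p=\mathbb E\bar r,\qquad \mathbb E\|\widehat p-\bar r\|_2^2\le1/n. \tag{8}$$

**Linear statistics.** Lemma 2 with $v=\mathbb E\widehat p=\mathbb E\bar r$ gives (2).

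**HHI.** Lemma 2 also gives $\mathbb E\|\bar r-p\|_2^2\le\mathbb E\,D(\bar r\|p)\le\varepsilon$. By (2), (8), and the triangle inequality in $L^2$,

$$\mathbb E\|\widehat p\|_2^2-\|p\|_2^2=2\,\mathbb E\langle\widehat p-p,p\rangle+\mathbb E\|\widehat p-p\|_2^2\le2\beta_p(p,\varepsilon)+\big(n^{-1/2}+\sqrt\varepsilon\big)^2 .$$

This is (3).

**The add-one rule.** If $k$ is the count vector of $t-1$ letters, then $(1+k_i)/(t+K-1)$ is a probability vector. Relative entropy is nonnegative, so every probability vector $v$ satisfies

$$\sum_iv_i\log\frac{1+k_i}t\le-H(v)+\log\Big(1+\frac{K-1}t\Big). \tag{9}$$

**Entropy, policy-dependent bound.** Let $k^t$ be the count vector of $X_1,\dots,X_{t-1}$. A multinomial probability is at most one, so

$$e^{-nH(\widehat p)}=\prod_i\widehat p_i^{\,n\widehat p_i}\le\frac{\prod_i(n\widehat p_i)!}{n!}=\prod_{t=1}^n\frac{1+k^t_{X_t}}t .$$

Take logarithms and expectations, and apply (9) with $v=r_t$ to the $t$th factor. Since $1+(K-1)/t\le(1+1/t)^{K-1}$, the final terms of (9) sum to at most $(K-1)\log(n+1)$. Hence

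$$H(p)-\mathbb EH(\widehat p)\le\frac1n\sum_t\mathbb E[H(p)-H(r_t)]+\frac{(K-1)\log(n+1)}n .$$

Now $H(p)-H(r_t)=\langle r_t-p,\log p\rangle+D(r_t\|p)$. By (2), (7), and (8), the average on the right is at most $\beta_p(\log p,\varepsilon)+\varepsilon$. This proves (4).

**Entropy, uniform bound.** Let $Y_1,\dots,Y_n$ be i.i.d. with law $p$ and independent of $X$, and let $\widehat p^{\,Y}$ be their empirical distribution. Let $k$ count the first $n-1$ of them. Symmetry and (9) with $v=p$ give

$$-\mathbb EH(\widehat p^{\,Y})=\mathbb E\log\frac{1+k_{Y_n}}n\le-H(p)+\log\Big(1+\frac{K-1}n\Big). \tag{10}$$

Now replace $Y_t$ by $X_t$ for $t=1,\dots,n$ in turn. At step $t$, condition on the other entries $X_1,\dots,X_{t-1},Y_{t+1},\dots,Y_n$, and let $k$ denote their count vector. The replacement changes the conditional law of entry $t$ from $p$ to $r_t$. When that entry equals $i$, the empirical entropy is a quantity independent of $i$ minus

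$$\frac{(k_i+1)\log(k_i+1)-k_i\log k_i}n\ \in\ \Big[0,\ \frac{\log n+1}n\Big].$$

The inclusion is immediate for $k_i=0$ and follows from the mean value theorem for $1\le k_i\le n-1$. Summing over the replacements,

$$\mathbb EH(\widehat p^{\,Y})-\mathbb EH(\widehat p)\le\frac{\log n+1}n\sum_t\tfrac12\,\mathbb E\|r_t-p\|_1\le(\log n+1)\sqrt{\varepsilon/2}.$$

The last step uses part 2 of Lemma 2, concavity of the square root, and (7). Adding (10) proves (5). □

### A.3 Proof of Theorem 1

*Proof.* Fix a window and condition on its history, which fixes the plan and its margins. Let $\mathcal W$ be generated by the window's types and exposure vectors.

**Three samples.** We use the following i.i.d. samples. In each case $\widehat p$ denotes the sample's empirical distribution.

- *Types.* The $N$ request types have law $q$, and $\mathbb E[\widehat p\mid\mathcal W]=\widehat p=(N_u/N)_u$.
- *Creators.* Given $\mathcal W$, independently draw one creator from each exposure vector. For a single item this is the served creator. The $N$ draws are i.i.d. with law $R$, and $\mathbb E[\widehat p\mid\mathcal W]=\widehat R$.
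- *Creators of type $u$.* Work conditionally on $N_u\ge n_u$. Choose $n_u$ of the type-$u$ requests uniformly without replacement, using fresh randomness, and keep their creator draws. Given the type sequence and the chosen positions, these draws are i.i.d. with law $S_u$. They therefore have the same joint law given only $N_u\ge n_u$. Every type-$u$ request is equally likely to be kept, so $\mathbb E[\widehat p\mid\mathcal W]=\widehat S_u$.

**Four deviations.** In each row below, $\Phi$ is convex. Proposition 1 with $\varepsilon=\ell/n$ gives $\mathbb E_B\Phi(\widehat p)\le m$ whenever $\Pr(B)\ge e^{-\ell}$.

| $p$ | $n$ | $\Phi(v)$ | $\ell$ | $m$ | Bound used |
|---|---|---|---|---|---|
| $q$ | $N$ | $q_u-v_u$ | $\ell_U$ | $\sqrt{2q_u\ell_U/N}$ | (2) |
| $R$ | $N$ | $v_c-R_c$ | $\ell_C$ | $m_c$ | (2) with $f=e_c$ |
| $R$ | $N$ | $\mathrm{HHI}(v)-\mathrm{HHI}(R)$ | $\ell_H$ | $m_H$ | (3), as $\operatorname{Var}_RR=V_R$ |
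| $S_u$ | $n_u$ | $H(S_u)-H(v)$ | $\ell_U$ | $m_u$ | (4), (5), and $\Phi\le\log K_u$ |

By Lemma 1, each realized deviation exceeds its $m$ with probability less than $e^{-\ell}$. The first row gives $\Pr(N_u<n_u)<e^{-\ell_U}$. The last row is conditional on $N_u\ge n_u$, so it gives

$$\Pr\big(N_u\ge n_u,\ H(S_u)-H(\widehat S_u)>m_u\big)<e^{-\ell_U}.$$

Outside these four families of events, the plan's margins ensure (1). The window therefore fails with probability at most

$$Ce^{-\ell_C}+e^{-\ell_H}+2Ue^{-\ell_U}=\frac{2\delta}{3J}.$$

**Adaptivity and pooling.** This bound holds for every history, so it holds unconditionally. A union bound over the $J$ windows gives $2\delta/3$. The pooled aggregate exposure is the mean of the windows' vectors $\widehat R$. The pooled type-$u$ exposure is the mean of their vectors $\widehat S_u$, weighted by the counts $N_u$. Each target in (1) defines a convex set, so the pooled exposures satisfy the targets whenever all windows do. □
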